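# Depth Steepens the Spectrum: Eigenvalue Laws for the Shaped Transformer at Any Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The shaped Transformer was designed to avoid rank collapse, and a covariance SDE describes it when the number of tokens is fixed. This leaves open how many directions it retains when the context is as long as the width, or longer. We answer this question at initialization, for the finite network of width $n$ and depth $d$, with constants independent of the context length. For tokens on a $p$-dimensional manifold, the $k$-th eigenvalue of the token covariance has order
$$k^{-1-3/p}\,\min(d/n,\;1/k),$$
for $k$ up to nearly the width. The exponent $1+3/p$ of infinite-width ReLU kernels thus holds only for the first $n/d$ eigenvalues, and beyond them it increases by exactly one. For arbitrary tokens whose norms stay bounded, the spectrum eventually decays at least as fast as $k^{-2}$. Without the MLP nonlinearity it decays exponentially, down to a floor that vanishes with the width. For high-dimensional random tokens the $k^{-2}$ bound is attained, and we find the exact constant.

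## 1 Introduction

Deep Softmax attention networks are prone to rank collapse: at initialization, the representations of different tokens align [3, 4]. Noci et al. [1] proposed the *shaped Transformer* as a remedy. They proved that its token covariance converges locally to an SDE when the depth $d$ and width $n$ grow proportionally.

The number $m$ of tokens is fixed in that theorem. In practice $m$ is comparable to $n$ or larger, and the behaviour of finitely many tokens does not tell us how many directions a long context occupies. That information is in the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the normalized token covariance. The same eigenvalues set the rates at which gradient descent fits a linear readout.

Existing theory suggests that their decay exponent is insensitive to the architecture. At infinite width, ReLU networks of every fixed depth have the same exponent [5]. A polynomial random feature layer of finite width inherits the exponent of its input [6]. We show that depth and finite width together change the exponent. Each MLP adds a little variance in new directions, while each Gaussian weight matrix moves variance from small eigenvalues to large ones. The balance of these effects determines the spectrum.

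Our contributions are the following.

1. We bound the error of the best rank-$k$ approximation of the tokens, for every input and context length, as long as token norms stay bounded (Theorem 3.2). Shaped attention alone keeps only about $n/d$ directions.
2. For tokens on a $p$-dimensional manifold, we prove matching upper and lower bounds $\mu_k\asymp k^{-1-3/p}\min(d/n,1/k)$ (Theorem 4.2). This is our main result. It covers the proportional regime and smaller depths.
3. For equicorrelated random tokens and $1\ll d\ll n$, we identify the limit of $k^2\mu_k$ (Theorem 4.3).

All results concern the finite network with its exact Softmax, and none passes through the SDE. Section 2 gives the setup and earlier work. Section 3 treats the upper bound, Section 4 the sharp laws, and Section 5 their implications and limits. Proofs are in the Appendix.

## 2 Background

**Setup.** The tokens are the rows $x^\alpha_\ell$ of $X_\ell\in\mathbb R^{m\times n}$. We divide the representations of [1] by $\sqrt n$, so that the covariance is $V_\ell=X_\ell X_\ell^\top$. Each block has two sublayers:
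$$X_{\ell+1/2}=\lambda X_\ell+\frac{\gamma}{\sqrt n}A_\ell X_\ell W^V_\ell,\qquad X_{\ell+1}=\lambda X_{\ell+1/2}+\frac\gamma n\,\sigma(X_{\ell+1/2}W^{\rm pre}_\ell)W^{\rm post}_\ell,$$
$$A_\ell=I+\operatorname{Softmax}\Big(\frac{X_\ell W^Q_\ell W_\ell^{K\top}X_\ell^\top}{\tau_0\sqrt{nn_k}}\Big)-\frac1m\mathbf 1\mathbf 1^\top .$$
The matrices $W^Q,W^K$ are $n\times n_k$, the other weights are $n\times n$, and all entries are independent $\mathcal N(0,1)$. We take $\lambda\ge0$, $\gamma>0$ and $\lambda^2+\gamma^2=1$. The activation is the ReLU with slopes $1+c_\pm/\sqrt n$, normalized to have unit Gaussian second moment. Equivalently,
$$\sigma(x)=a_nx+b_n|x|,\qquad a_n^2+b_n^2=1,\qquad nb_n^2=\kappa(1+o(1)),\qquad \kappa=\tfrac14(c_+-c_-)^2 .$$
We write $t=d/n$. As in [1], large norms are handled by a stopping time: $\zeta_r$ is the first $\ell\in\frac12\mathbb N$ with $\max_\alpha|x_\ell^\alpha|>r$.

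**Spectral Notation.** Let $\langle M\rangle=m^{-1}\operatorname{tr}M$, and let $\|Y\|^2=\langle YY^\top\rangle$ for a matrix or vector with $m$ rows. For $M\succeq0$, let $\mu_k(M)$ be the $k$-th largest eigenvalue of $M/m$, and set
$$\mathcal E_k(M)=\sum_{j>k}\mu_j(M)=\min_Q\langle QM\rangle,\qquad F_z(M)=\sum_j\log\Big(1+\frac{\mu_j(M)}z\Big).$$
The minimum is over orthogonal projections of corank at most $k$. Thus $\mathcal E_k(V_d)$ is the mean squared distance from the tokens to the best $k$-dimensional subspace. We also use the kernel
$$K(V)=\mathbb E\,|g||g|^\top,\qquad g\sim\mathcal N(0,V),$$
with the absolute value taken entrywise. Constants $c,C$ never depend on $n,d,m,n_k$ or $k$.

**Spectra of Random Networks.** For data on a $p$-dimensional sphere, Bietti and Bach [5] show that infinite-width ReLU feature kernels of any fixed depth have eigenvalues of order $k^{-1-3/p}$. Bulk spectra at fixed depth and $m\propto n$ are studied in [7, 8], and spectra of attention layers in [9].

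In the proportional limit, the covariance SDE is due to Li, Nica and Roy [2], and Hanin and Jiang [10] apply it to Bayesian inference. The closest spectral result is that of Li, de Dios Pont, Nica and Roy [11]. They treat linear networks, taking the SDE limit first and then $m\to\infty$ at times $t\propto1/m$. We know of no earlier sharp decay law for nonlinear networks of proportional depth that is uniform in $m$.

**Matrix Kesten Recursions.** Multiplicative Wishart noise with a constant additive source $I$ leads, in continuous time, to an inverse Wishart equilibrium [12, 13]. Assiotis and Mirsajjadi [14] construct an infinite-dimensional limit, whose equilibrium is the inverse Bessel process. Inverse-square spectra are therefore known in that solvable model. Here the source is $K(V)$, which depends on the state, is far from isotropic, and is sampled by finitely many neurons.

## 3 Warm-Up: a Ceiling for Every Input

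Each sublayer has the form $X'=XT+R$, where $T$ does not depend on $X$:
$$\begin{aligned}\text{attention:}\quad &T=\lambda I+\gamma W^V/\sqrt n, &&R=\gamma DW^V/\sqrt n,\quad D=(A-I)X,\\ \text{MLP:}\quad &T=\lambda I+\gamma a_nW^{\rm pre}W^{\rm post}/n, &&R=\gamma b_n|XW^{\rm pre}|W^{\rm post}/n .\end{aligned}\tag{1}$$
For the MLP, $\mathbb E RR^\top=\gamma^2b_n^2K(V)$, so each block adds variance of order $1/n$. The opposing effect is that a Gaussian matrix removes a fraction $k/n$ of the variance outside the top $k$ directions.

**Lemma 3.1.** *Let $X,Y\in\mathbb R^{m\times n}$ be fixed, and let $X'=X+YW/\sqrt n$ with $W$ an $n\times n$ standard Gaussian matrix. For $k\le n$ and any projection $Q$ of corank at most $k$,*
$$\mathbb E\,\mathcal E_k(X'X'^\top)\le\|QX\|^2+\|QY\|^2-\frac kn\,\mathcal E_k(YY^\top).$$

**Theorem 3.2 (Spectral Ceiling).** *For every $r\ge1$ there are $c,C>0$ such that, for all $X_0$, all $d$, and all $n,k\ge C$,*
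$$\mathbb E\big[\mathcal E_k(V_d);\ \zeta_r>d\big]\le C\Big(e^{-ckt}+\frac{\kappa+1/n}{k}\Big).$$

Since $\mu_{2k}\le\mathcal E_k/k$, no input produces a tail heavier than $k^{-2}$ once the exponential term has died out. When $\kappa=0$, about $(n/d)\log(1/\varepsilon)$ directions carry all but $\varepsilon$ of the variance, for $\varepsilon\ge1/n$. The same bound holds if the MLP sublayers are deleted. Any polynomial tail above the $1/n$ floor must therefore come from the MLP.

## 4 The Spectrum of the Shaped Transformer

### 4.1 Balancing Injection and Contraction

We begin with a heuristic. By Lemma 3.1, the tail beyond index $k$ remembers only the last $\min(d,n/k)$ blocks. Each of them adds about $\mathcal E_k(K(V))/n$ to it. This suggests
$$\mathcal E_k(V_d)\approx\min(t,1/k)\;\mathcal E_k(K(V_d)).\tag{2}$$
On a $p$-dimensional manifold, the kink of the ReLU gives $\mathcal E_k(K)\approx k^{-3/p}$.

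The lower bound in (2) is the hard direction, because new variance must survive many matrix products and attention layers. We test $V_\ell$ against one Gaussian vector, transported so as to undo attention. This reduces the problem to a lower-tail estimate for a scalar process.

### 4.2 Main Result: the Exponent Increases by One

Write $|x\wedge y|^2=|x|^2|y|^2-(x\cdot y)^2$.

**Definition 4.1.** The tokens are *$p$-dimensional with constant $C_0$* if $x_0^\alpha=\psi(s_\alpha)$ for points $s_\alpha\in[0,1]^p$, where:

- $\psi:[0,1]^p\to\mathbb R^n$ has $C^2$ norm at most $C_0$, and its range spans at most $C_0$ dimensions;
- $|\psi(s)\wedge\psi(s')|\ge|s-s'|/C_0$ for all $s,s'$;
- for every $h>0$, the fraction of pairs $(\alpha,\beta)$ with $|s_\alpha-s_\beta|\le h$ is at most $C_0(h^p+1/m)$.

An example is a regular grid with $\psi(s)=(1,s,0,\dots,0)$.

**Theorem 4.2 (Spectral Law).** *Let $\kappa>0$, and fix $p,C_0,t_{\max}$ and $\varepsilon,\delta\in(0,1)$. There are $c_0>0$, independent of $\tau_0$, and $C<\infty$ with the following property. Suppose the tokens are $p$-dimensional with constant $C_0$, that $n\ge C$, and that $0<t\le\min(t_{\max},c_0\tau_0^2)$. Then for each $k$ with*
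$$C\log(2+n/d)\le k\le\min(m/C,\ n^{1-\delta}),$$
*with probability at least $1-\varepsilon$,*
$$\frac1C\le\frac{\mu_k(V_d)}{k^{-1-3/p}\min(d/n,\,1/k)}\le C .$$

There is no upper bound on $m$ and no stopping time. The condition $t\le c_0\tau_0^2$ controls the cubic attention drift identified in [1]. Every temperature allows a range of proportional depths, and every ratio $d/n$ is allowed at a large enough constant temperature.

### 4.3 High-Dimensional Tokens and the Exact Constant

As $p\to\infty$, the exponent $2+3/p$ approaches the ceiling of Theorem 3.2. Tokens with a common pairwise correlation attain it.

**Theorem 4.3.** *Let $\kappa>0$ and $\rho\in[0,1)$. Let the columns of $\sqrt nX_0$ be independent $\mathcal N(0,(1-\rho)I+\rho\mathbf 1\mathbf 1^\top)$ vectors. Suppose $t=d/n\to0$, $\log m=O(\log t^{-1})$, and*
$$t^{-1}\log^2t^{-1}\ll k\ll\min(n,m,t^{-2}).$$
*Then, in probability,*
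$$k^2\mu_k(V_d)\longrightarrow\frac{4(c_+-c_-)^2\big(\arccos\rho-\sqrt{1-\rho^2}\big)}{\pi^3(4-\gamma^2)} .$$

For example, take $d=\lfloor\sqrt n\rfloor$ and any polynomially large $m\ge n$. The theorem then covers $\sqrt n\log^2n\ll k\ll n$.

## 5 Discussion

**Architecture Design.** Shaping keeps a fixed set of tokens apart, but a long context still concentrates on few directions. In Theorem 4.3, the tail does not depend on the depth, width, context length or temperature. The residual weight changes it by a factor of at most $4/3$. The effective control is the strength $c_+-c_-$ of the nonlinearity.

**Infinite-Width Predictions.** A small ratio $d/n$ is often taken to justify an infinite-width model. For spectral questions, the relevant parameter is $kd/n$. Arguments that use kernel eigenvalues beyond index $n/d$ use the wrong exponent for this network.

**Limitations.** The results concern initialization and unmasked, single-head attention. The probability in Theorem 4.2 is for each $k$ separately, and the theorem determines $\mu_k$ up to constants. An exact constant on manifolds, and the evolution of the spectrum during training, remain open.

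## References

[1] L. Noci, C. Li, M. Li, B. He, T. Hofmann, C. Maddison, D. Roy. The shaped Transformer. arXiv:2306.17759.

[2] M. Li, M. Nica, D. Roy. The neural covariance SDE. arXiv:2206.02768.

[3] Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need. ICML 2021.

[4] L. Noci et al. Signal propagation in Transformers. NeurIPS 2022.

[5] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR 2021.

[6] E. Paquette, K. L. Xiao, Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578.

[7] Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS 2020.

[8] D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401.

[9] T. Nait Saada, A. Naderi, J. Tanner. Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers. 2025.

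[10] B. Hanin, T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860.

[11] M. Li, J. de Dios Pont, M. Nica, D. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831.

[12] B. Rider, B. Valkó. Matrix Dufresne identities. IMRN, 2016.

[13] T. Gautié, J.-P. Bouchaud, P. Le Doussal. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. arXiv:2101.08082.

[14] T. Assiotis, Z. S. Mirsajjadi. ISDE with logarithmic interaction and characteristic polynomials. arXiv:2408.00717.

[15] Q. Li, H. Sompolinsky. Statistical mechanics of deep linear neural networks. Phys. Rev. X, 2021.

[16] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[17] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. ICLR 2023.

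## Appendix A. Preliminaries: Estimates for One Sublayer

Throughout, $n$ is sufficiently large. Statements about one sublayer are conditional on its input $X$, and a prime marks the output. The columns $g_1,\dots,g_n$ of $XW^{\rm pre}$ are independent $\mathcal N(0,V)$ vectors. We write $\operatorname{avg}$ for a uniform average.

In (1) we have $\mathbb ETT^\top\preceq I$. Moreover,
$$\mathbb E[R\mid T]=\gamma(\mathbb ED)W^V/\sqrt n\quad\text{(attention)},\qquad \mathbb E[R\mid T]=0\quad\text{(MLP)}.\tag{3}$$
The second identity holds because negating both MLP matrices fixes $T$ and negates $R$.

For a row vector $x$, define
$$y_\beta(x)=\frac{xW^QW^{K\top}x^{\beta\top}}{\tau_0\sqrt{nn_k}},\qquad \pi_\beta(x)=\frac{e^{y_\beta(x)}}{\operatorname{avg}_\alpha e^{y_\alpha(x)}}-1,\qquad f(x)=\operatorname{avg}_\beta\pi_\beta(x)x^\beta .$$
Then $(A-I)^{\alpha\beta}=\pi_\beta(x^\alpha)/m$, and $D$ has rows $f(x^\alpha)$. A *probe* is an extra row $x$ that passes through the network as a query only. Its row of $D$ is $f(x)$, and it does not affect the tokens. Let $J$ be the Jacobian of $f$ at $0$, and put $\Theta=r^2/\tau_0$, where $r\ge1$.

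**Lemma A.1.** *Suppose $x$ and all tokens have norm at most $r$. For unit vectors $e,e'$ and $n\ge n_0(q,r,\tau_0)$,*
$$\mathbb EJ=0,\qquad\|eJ\|_{L^q}\le\frac{C_q\Theta}{\sqrt n},\qquad\|\partial_e\partial_{e'}f(x)\|_{L^q}\le\frac{C_q\Theta^2}{rn}.\tag{4}$$
*For every projection $\Pi$, with $C=C(r,\tau_0)$,*
$$\mathbb E\|A-I\|_F^2+\|\mathbb EA-I\|_F+\|\mathbb ED\|\le\frac Cn,\qquad\mathbb E\|\Pi D\|^2\le\frac Cn\Big(\|\Pi X\|^2+\frac1n\Big).\tag{5}$$

*Proof.* The logit $y_\beta(x)$ has the law of $|x||x^\beta|Z/(\tau_0\sqrt n)$, where $Z$ is a normalized sum of $n_k$ products of independent Gaussians. Since $\mathbb Ee^{\pm Z/2}\le2$, we have $\|y_\beta(e)\|_{L^q}\le C_qr/(\tau_0\sqrt n)$ and $\|e^{\pm y_\beta(x)}\|_{L^q}\le2$.

By Jensen's inequality, $1+\pi_\beta\le e^{y_\beta}\operatorname{avg}_\alpha e^{-y_\alpha}$, so $1+\pi_\beta$ has bounded moments. Let $\tilde y_\beta(e)=y_\beta(e)-\operatorname{avg}_\alpha(1+\pi_\alpha(x))y_\alpha(e)$. Then
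$$\partial_e\pi_\beta=(1+\pi_\beta)\tilde y_\beta(e),$$
$$\partial_e\partial_{e'}\pi_\beta=(1+\pi_\beta)\big[\tilde y_\beta(e)\tilde y_\beta(e')-\operatorname{avg}_\alpha(1+\pi_\alpha)\tilde y_\alpha(e)\tilde y_\alpha(e')\big].$$
The Hölder and Minkowski inequalities bound these in $L^q$ by $C_qr/(\tau_0\sqrt n)$ and $C_qr^2/(\tau_0^2n)$, uniformly in $m$. Also $\pi_\beta(0)=0$, and $\partial_e\pi_\beta(0)$ is centered. This gives (4). Taylor expansion at $0$ gives (5), since each row of $D-XJ$ is $O(1/n)$ in $L^2$. ∎

**Lemma A.2.** *Let $\xi$ be a finitely supported vector indexed by tokens and probes. Suppose these probes and all tokens have norm at most $r$. Put $v=\xi^\top X$ and $u=|v|^2$. Let $w\ge0$ satisfy*
$$\|\xi^\top D-vJ\|_{L^{2q}}\le\Theta^2\sqrt w/n,\qquad\big\|\operatorname{avg}_i(\xi\cdot|g_i|)^2\big\|_{L^q}\le w .$$
*Then, with $C$ independent of $r$ and $\tau_0$,*
$$|\mathbb Eu'-u|\le\frac{C(1+\Theta^2)(u+w)}n,\qquad\|u'-u\|_{L^q}\le\frac{C(1+\Theta)(u+w)}{\sqrt n}.$$

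*Proof.* Expand $u'=|vT+\xi^\top R|^2$. Gaussian moments give $\mathbb E|vT|^2=u(1+O(1/n))$ and $\||vT|^2-u\|_{L^q}\le Cu/\sqrt n$. The hypotheses and (4) give $\||\xi^\top R|^2\|_{L^q}\le C(1+\Theta^2)(u+w)/n$. By (3), the mean of the cross term is at most $2\Theta^2\sqrt{uw}/n$ in absolute value. Cauchy–Schwarz bounds its $L^q$ norm. ∎

Suppose the hypotheses hold before a stopping time $\zeta$, with $w_\ell\le Cu_\ell+w'_\ell$ and $\|w'_\ell1_{\ell<\zeta}\|_{L^q}\le\bar w$. If $t(1+\Theta^2)$ is bounded, the Burkholder–Davis–Gundy and Gronwall inequalities give
$$\Big\|\max_{\ell\le d\wedge\zeta}|u_\ell-u_0|\Big\|_{L^q}\le C\sqrt{t(1+\Theta^2)}\,(u_0+\bar w),\qquad q\ge2.\tag{6}$$
For $q=1$, the drift bound alone gives $\mathbb Eu_{\ell\wedge\zeta}\le C(u_0+\bar w)$.

**Lemma A.3.** *Let $\Psi$ be $\mathcal E_k$ or $zF_z$, and let $\Pi$ be a projection. Then*
$$\mathbb E\Psi(\Pi V'\Pi)\le\mathbb E\Psi(\Pi XTT^\top X^\top\Pi)+\begin{cases}\mathbb E\|\Pi D\|^2+2\|\Pi X\|\|\Pi\,\mathbb ED\|&\text{(attention)},\\ \gamma^2b_n^2\langle\Pi K(V)\rangle&\text{(MLP)}.\end{cases}$$

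*Proof.* For each $M$ there is $0\preceq G\preceq I$ with $\Psi(M')\le\Psi(M)+\langle G(M'-M)\rangle$ for all $M'\succeq0$. It is the minimizing projection for $\mathcal E_k$, and $z(z+M/m)^{-1}$ for $zF_z$. Take $M=\Pi XTT^\top X^\top\Pi$, so that $G$ depends only on $T$. Bound the cross term by (3) and Cauchy–Schwarz, and the quadratic term by $\mathbb E\|\Pi R\|^2$. ∎

## Appendix B. Proof of the Spectral Ceiling

**Proof of Lemma 3.1.** Let $P=I-Q$. Write $Y=Y_1+Y_2$, where $Y_1$ is obtained by projecting each row of $Y$ onto the row space of $PY$. Then $PY_2=0$, and $Y_1W$ and $Y_2W$ are independent. Since $Y_1$ has rank at most $k$, we have $\|Y_2\|^2\ge\mathcal E_k(YY^\top)$.

Choose a $k$-dimensional subspace containing the rows of $PX'$, as a function of $Y_1W$. Let $P_\perp$ project onto its orthogonal complement. Then $\mathcal E_k(X'X'^\top)\le\|QX'P_\perp\|^2$. Averaging first over $Y_2W$ and then over $Y_1W$ bounds the mean by
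$$\|QX\|^2+\|QY_1\|^2+(1-k/n)\|Y_2\|^2=\|QX\|^2+\|QY\|^2-\tfrac kn\|Y_2\|^2.\qquad∎$$

**Proof of Theorem 3.2.** We may assume $k\le n$. Consider a sublayer before $\zeta_r$. Let $\mathcal E=\mathcal E_k(V)$, and let $Q$ project off the top $k$ eigenvectors of $V$. For the MLP, (3) gives
$$\mathbb E\mathcal E_k(V')\le\mathbb E\|QX'\|^2\le\mathcal E+C\kappa/n .$$

For attention, $VQ=QVQ$, so (5) gives
$$\mathbb E\|QAX\|^2=\mathcal E+2\langle(\mathbb EA-I)QVQ\rangle+\mathbb E\|QD\|^2\le(1+C/n)\mathcal E+C/n^2 .$$
Also $\mathcal E_k(AVA^\top)\ge(1-2\|A-I\|_{\rm op})\mathcal E$. Apply Lemma 3.1 to $\lambda X$ and $\gamma AX$, conditionally on $A$. For $k\ge C$ it yields
$$\mathbb E\mathcal E_k(V')\le\Big(1-\frac{\gamma^2k}{2n}\Big)\mathcal E+\frac C{n^2}.$$
Multiply the two bounds by $1_{\zeta_r>\ell}$ and iterate, starting from $\mathcal E_k(V_0)\le r^2$. ∎

## Appendix C. A Lower Bound on the Log-Determinant

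Let $\nu_*=1-\lambda^4$ for attention and $\nu_*=2\gamma^2$ for the MLP. Their sum is $\nu=\gamma^2(4-\gamma^2)$. Put $\bar A=\lambda^2I+\gamma^2A$. Its determinant is analytic in $(W^Q,W^K)$ and equals $1$ at zero, so $\bar A$ is almost surely invertible.

### C.1 One Test Vector

In the next lemma, $\varrho$ represents variance that later MLPs have yet to supply. No bound on token norms is needed.

**Lemma C.1.** *Fix $\varepsilon\in(0,1)$. Let $u=|\xi^\top X|^2$, $\varrho\ge0$ and $y=u+\varrho>0$. For attention, fix any $A$ with $\bar A$ invertible, and put $u'=|\xi^\top\bar A^{-1}X'|^2$ and $b=0$. For the MLP, put $u'=|\xi^\top X'|^2$ and $b=\gamma^2b_n^2\operatorname{avg}_i(\xi\cdot|g_i|)^2$. Let*
$$y'=u'+(\varrho-(1-\varepsilon)b)_+ .$$
*There is $C=C_\varepsilon$ such that, for $C\le\theta\le n/C$,*
$$\mathbb P(y'<y/2)\le e^{-n/C},\qquad\mathbb E\big[(y'/y)^{-\theta};\,y'\ge y/2\big]\le e^{(\nu_*+\varepsilon)\theta^2/n}.$$

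*Proof.* Rescale so that $y=1$. We first prove
$$\log\mathbb Ee^{-x(y'-1)}\le(\nu_*+\varepsilon/2)\frac{x^2}n+\frac{C(x+1)}n,\qquad0\le x\le cn.\tag{7}$$
Conditionally on everything except the last weight matrix $W$, we have $u'=|w_0+w_1W/\sqrt n|^2$ for fixed vectors $w_0,w_1$. Put $P=|w_0|^2$, $S=P+|w_1|^2$ and $a=2x(S-P)/n$. The Laplace transform of $u'$ at $x$ is $(1+a)^{-n/2}e^{-xP/(1+a)}$. Hence, for $0\le S_0\le S$,
$$\log\mathbb E_We^{-xu'}\le-xS_0+\frac{x^2S_0^2}n\Big(1-\frac{P^2}{S^2}\Big).\tag{8}$$
For $S_0=S$, use $\log(1+a)\ge a-a^2/2$ and $(1+a)^{-1}\ge1-a$. For smaller $S_0$, replace $x$ by $xS_0/S$.

*Attention.* Let $v_0=\xi^\top\bar A^{-1}X$ and $v_1=\xi^\top\bar A^{-1}AX$. Then $\lambda^2v_0+\gamma^2v_1=\xi^\top X$, and so
$$S=u+\lambda^2\gamma^2|v_1-v_0|^2,\qquad\sqrt P=\lambda|v_0|\ge\lambda\sqrt u-\sqrt{S-u}.$$
Take $\eta>0$ small in terms of $\varepsilon$. If $S\le(1+\eta)u$, then $1-P^2/S^2\le1-\lambda^4+\varepsilon/2$, and we use $S_0=u$. Otherwise we use $S_0=(1+\eta)u$, which makes the right side of (8) at most $-xu$ when $x\le\eta n/4$. Both cases give (7).

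*MLP.* Put $\alpha_i=\gamma a_n\xi\cdot g_i$ and $\beta_i=\gamma b_n\xi\cdot|g_i|$. Then $P=\lambda^2u$, $S=P+\operatorname{avg}(\alpha_i+\beta_i)^2$ and $b=\operatorname{avg}\beta_i^2$. Given all $(|\alpha_i|,\beta_i)$, the signs of the $\alpha_i$ are independent and uniform. Define
$$Z=x\big(S-u-(1-\tfrac\varepsilon2)b\big),\qquad Z_0=x\Big(\operatorname{avg}\alpha_i^2\big(1-\tfrac2\varepsilon1_{x\alpha_i^2/n>\varepsilon/4}\big)-\gamma^2u\Big).$$
The inequality $\log\cosh a\le\min(a^2/2,|a|)$ implies
$$\log\cosh\frac{2x\alpha_i\beta_i}n\le\frac xn\Big(\frac\varepsilon2\beta_i^2+\frac2\varepsilon\alpha_i^21_{x\alpha_i^2/n>\varepsilon/4}\Big).$$
Therefore the average of $e^{-Z}$ over signs is at most $e^{-Z_0}$.

The event $\Omega=\{\operatorname{avg}\alpha_i^2\le2\gamma^2u\}$ fails with probability at most $e^{-n/8}$. Neither $\Omega$ nor $b$ depends on the signs. On $\Omega$ there are two cases.

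- If $b\le10$, then $S\le22$ and $S^2-P^2\le1-\lambda^4+23(S-u)_+$. Put $\eta=23x/n\le\varepsilon/2$. Using (8) and $x(S-u)_+\le Z_++xb$,
$$\mathbb E_We^{-x(y'-1)}\le e^{(1-\lambda^4)x^2/n}e^{-Z+\eta Z_+}\le e^{(1-\lambda^4)x^2/n}(e^{-Z}+\eta).$$
- If $b>10$, then $S\ge(\sqrt{10}-\sqrt2)^2>3$. Taking $S_0=3$ gives $\mathbb E_We^{-x(y'-1)}\le e^{-x}\le e^{-Z_0}$.

Since $y'\ge0$, it follows that
$$\mathbb Ee^{-x(y'-1)}\le e^{(1-\lambda^4)x^2/n}\big(\mathbb Ee^{-Z_0}+23x/n\big)+e^{x-n/8}.$$
The expectation $\mathbb Ee^{-Z_0}$ is $e^{x\gamma^2u}$ times a product over neurons. With $s=x\gamma^2a_n^2u/n$ small, each factor is at most
$$(1+2s)^{-1/2}+2e^{-\varepsilon/(32s)}\le e^{-s+(1+\varepsilon/2)s^2}.$$
So $\log\mathbb Ee^{-Z_0}\le Cx/n+(\gamma^4+\varepsilon/2)x^2/n$. As $1-\lambda^4+\gamma^4=2\gamma^2$, this proves (7).

*Negative moments.* The probability bound follows from (7) with $x$ a small multiple of $n$. For the moment bound, write $y'^{-\theta}=\mathbb E_\Gamma e^{-\Gamma(y'-1)}$ with $\Gamma\sim\mathrm{Gamma}(\theta,1)$. Fix a small $c_1>0$.

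On $\{y'\ge1/2\}$, the range $\Gamma>c_1n$ contributes at most $4^\theta e^{-c_1n/4}$. On the remaining range, for $\theta\ge C$, (7) bounds the exponent by
$$(\nu_*+3\varepsilon/4)\theta^2/n+C(\Gamma-\theta)_+^2/n .$$
Integrating the tail bound $\mathbb P(\Gamma>\theta+a)\le e^{-a^2/(2(\theta+a))}$ gives
$$\mathbb E\big[e^{C(\Gamma-\theta)_+^2/n};\ \Gamma\le c_1n\big]\le1+C'\theta/n .$$
The claim follows for $C_\varepsilon\le\theta\le n/C_\varepsilon$. ∎

### C.2 From One Test Vector to the Spectrum

Call $V$ *$(N,H,\phi)$-rich* if, for $g\sim\mathcal N(0,V)$ and every projection $Q$ of corank at most $N$,
$$\mathbb E\min\big(\|Q|g|\|^2,H\big)\ge\phi .$$

Split a final stretch of the network into $L$ consecutive groups of $nt_1,\dots,nt_L$ blocks, with $\sum t_i\le1$. Start $U=I$ at the beginning of this stretch, and update $U\mapsto\bar AU$ at each attention sublayer. While $U$ is bounded, (5) shows that its increments have mean and second moment $O(1/n)$ in Frobenius norm. Stopping and Doob's inequality give
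$$\mathbb P\big(\zeta_r>d,\ \max\|U-I\|_{\rm op}>\varepsilon\big)\le C\varepsilon^{-2}\textstyle\sum_i t_i.\tag{9}$$

**Proposition C.2.** *Let $\kappa>0$ and $\varepsilon\in(0,1/20)$. Take $0=\theta_0<\theta_1<\dots<\theta_L=\theta$ with $\theta_1\ge C_\varepsilon$ and $\theta\le n/C_\varepsilon$. Let $\phi>0$ and $H\le\varepsilon^2\phi n^2\min_it_i/(3\theta)$. Let $\mathcal G$ be the event that, at every MLP sublayer of the stretch, $\|U-I\|_{\rm op}\le\varepsilon$ and the input is $(6\theta/\varepsilon^2,H,\phi)$-rich. Put $\theta_i'=\theta_i-\theta_{i-1}$ and $\varrho_i=(1-10\varepsilon)\gamma^2\kappa\phi t_i$. Then for every $z>0$,*
$$\mathbb E\Big[\exp\Big(-\frac{F_z(V_d)}{2(1-\varepsilon)^2}\Big);\mathcal G\Big]\le e^{(\nu+\varepsilon)\sum_i\theta_i^2t_i}\prod_i\Big(\frac{2z\theta_i'}{e\varrho_i}\Big)^{\theta_i'}+3Le^{-3\theta}.$$

Reducing a Gaussian determinant to a scalar is familiar from deep linear networks [15]. Step 1 below uses the log-determinant potential familiar from [16].

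*Proof.* Let $\xi\sim\mathcal N(0,I/m)$ be independent of the network. For $B\succeq0$,
$$\mathbb E_\xi e^{-\xi^\top B\xi/(2z)}=e^{-F_z(B)/2}.\tag{10}$$

*Step 1: each group supplies enough variance.* Let $B_i=\sum vv^\top$, where $v=\gamma b_nU^{-1}|g|/\sqrt n$ runs over the $n^2t_i$ neurons of group $i$. Put $M=3\theta/\varepsilon$ and $z'=\gamma^2\kappa\phi t_i/M$. Reveal the neurons in order, and let $B$ be the partial sum. Stop if $F_{z'}(B)>M$ or a condition of $\mathcal G$ fails.

Before stopping, $B/m$ has at most $2M/\varepsilon$ eigenvalues above $\varepsilon z'$. Let $E$ be their eigenspace, and let $Q$ project off $UE$. Then $\operatorname{dist}(U^{-1}x,E)\ge|Qx|/(1+\varepsilon)$ for all $x$. The next neuron therefore increases $F_{z'}$ by
$$\log\big(1+v^\top(mz'+B)^{-1}v\big)\ge(1-5\varepsilon)Y,\qquad Y=\frac{M\min(\|Q|g|\|^2,H)}{n^2t_i\phi}.$$
Here $0\le Y\le\varepsilon$, and the conditional mean of $Y$ is at least $M/(n^2t_i)$. Conditionally, $\mathbb Ee^{-Y}\le e^{-(1-\varepsilon)\mathbb EY}$. So the probability of never stopping and having $\sum Y\le(1-2\varepsilon)M$ is at most $e^{-\varepsilon M}$.

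Outside that event, $F_{z'}(B_i)\ge(1-7\varepsilon)M$ on $\mathcal G$. By (10) and Markov's inequality, $\xi^\top B_i\xi\ge(1-9\varepsilon)Mz'$ except with a further probability $e^{-\varepsilon M}$. Hence
$$\mathbb P\big(\mathcal G,\ (1-\varepsilon)\xi^\top B_i\xi<\varrho_i\big)\le2e^{-3\theta}.$$

*Step 2: the variance survives.* Let $u_\ell=|\xi^\top U^{-1}X_\ell|^2$, using the current $U$. At the start of group $i$ set $\varrho=\varrho_i$. Update it by $\varrho\mapsto(\varrho-(1-\varepsilon)b)_+$, with $b$ as in Lemma C.1 for the test vector $U^{-\top}\xi$. The values of $b$ in the group sum to $\xi^\top B_i\xi$.

Call the group *good* if $\varrho$ ends at zero and $u+\varrho$ never falls by more than half in one sublayer. By Step 1 and Lemma C.1, the probability that $\mathcal G$ holds and some group is not good is at most $3Le^{-3\theta}$. Iterating Lemma C.1, applied with $\varepsilon/2$, gives
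$$\mathbb E\big[u_{\rm end}^{-\theta_i};\text{ good}\mid\text{past}\big]\le(u_{\rm start}+\varrho_i)^{-\theta_i}e^{(\nu+\varepsilon)\theta_i^2t_i}.$$
The weighted AM–GM inequality gives
$$\Big(\frac{\theta_i}{u+\varrho_i}\Big)^{\theta_i}\le\Big(\frac{\theta_{i-1}}u\Big)^{\theta_{i-1}}\Big(\frac{\theta_i'}{\varrho_i}\Big)^{\theta_i'},$$
where the first factor on the right is $1$ for $i=1$. Chaining the groups yields
$$\mathbb E\big[(\theta/u_d)^\theta;\text{ all good}\big]\le e^{(\nu+\varepsilon)\sum\theta_i^2t_i}\prod_i(\theta_i'/\varrho_i)^{\theta_i'}.$$
Now use $e^{-u/(2z)}\le(2z\theta/(eu))^\theta$, and apply (10) to $U^{-1}V_dU^{-\top}$. On $\mathcal G$ we have $F_z(U^{-1}V_dU^{-\top})\le(1-\varepsilon)^{-2}F_z(V_d)$, which completes the proof. ∎

## Appendix D. Tokens on a Manifold

Run a probe $x_\ell(s)$ from each $\psi(s)$. It is continuous in $s$, and $x_\ell(s_\alpha)=x^\alpha_\ell$. Let $\zeta$ be the first time some $|x_\ell(s)|$ leaves $[1/r,r]$. For dyadic $h\le1$, let $I_h$ be multilinear interpolation on the grid of mesh $h$. Define
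$$u_\ell(s,h)=|x_\ell(s)-I_hx_\ell(s)|^2 .$$

### D.1 The Manifold Stays Regular

In this subsection we assume $t\le t_{\max}$ and $t\Theta^2\le1$. Constants without a subscript do not depend on $r$ or $\tau_0$.

**Lemma D.1.** *For $\ell\le d$ and $q\ge2$,*
$$\mathbb Eu_{\ell\wedge\zeta}(s,h)\le Crh^3,\qquad\Big\|\max_{\ell\le d\wedge\zeta}u_\ell(s,h)\Big\|_{L^q}\le C_qr\big(h^3+n^{1/q-1}h^2\big).$$

*Proof.* For one probe, or a difference of two, Lemma A.2 holds with $w=Cu$. Let $\Delta_\ell$ be the largest distance from $x_\ell(s)$ to a probe at a vertex of its cell. By (6), $\|\max_{\ell\le d\wedge\zeta}\Delta_\ell\|_{L^q}\le C_qh$.

Now let $\xi$ represent $x(s)-I_hx(s)$. Its coefficients sum to zero. Taylor expansion about $x(s)$, together with (4), gives
$$\|\xi^\top D-vJ\|_{L^q}\le C_q\Theta^2(\sqrt u+\Delta^2)/n.\tag{11}$$

For one neuron, let $g(s)$ be the preactivation, and let $\omega=\max|g(s')-g(s)|$ over the vertices $s'$ of the cell. If $|g(s)|>\omega$, all these preactivations have the same sign. Hence
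$$(\xi\cdot|g|)^2\le(\xi\cdot g)^2+\omega^21_{|g(s)|\le\omega}.\tag{12}$$
Suppose $G_1,G_2$ are centered and jointly Gaussian, with standard deviations at least $1/r$ and at most $\Delta$ respectively. Polar coordinates give $\mathbb EG_2^21_{|G_1|\le|G_2|}\le2r\Delta^3$. So (12) has mean at most $u+Cr\Delta^3$.

Rosenthal's inequality bounds the $L^q$ norm of an average of $n$ independent copies of $Y\ge0$ by $C_q(\mathbb EY+n^{1/q-1}\|Y\|_{L^q})$. Lemma A.2 therefore holds with
$$w=C_q\big(u+\Delta^4+r\Delta^3+n^{1/q-1}\Delta^2\big),$$
and the last term is not needed for $q=1$. Since $u_0\le Ch^4$, the claims follow from (6) and its first-moment version. ∎

**Proposition D.2.** *Given $\varepsilon>0$, there are $r$ and $c_0$, independent of $\tau_0$, such that the following holds if $t\le\min(t_{\max},c_0\tau_0^2)$. With probability at least $1-\varepsilon$, we have $\zeta>d$ and, for all $\ell\le d$,*
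$$\begin{aligned}|x_\ell(s)-x_\ell(s')|&\le r\,(|s-s'|\vee n^{-1})&&\text{for all }s,s',\\ |x_\ell(s)\wedge x_\ell(s')|&\ge r^{-2}|s-s'|&&\text{whenever }|s-s'|\ge n^{-1}.\end{aligned}\tag{13}$$

*Proof.* Let $M_h$ be the maximum of $u_\ell(s,h)^{1/2}$ over $\ell\le d\wedge\zeta$ and the vertices $s$ of the $h/2$ grid. By Lemma D.1,
$$\mathbb EM_h\le C_q\sqrt r\,h^{1-p/(2q)}(h\vee n^{-1})^{(1-1/q)/2}.$$
Take $q=3(p+1)$. The function $(I_{h/2}-I_h)x_\ell$ is bounded by $M_h$ and is $CM_h/h$-Lipschitz. Sum over dyadic $h\le h_0$, where $h_0\ge1/n$. We find that $x_\ell-I_{h_0}x_\ell$ is bounded by $\Xi$ and has increments at most $\Xi(|s-s'|\vee n^{-1})$, where
$$\Xi=C\sum_{h\le h_0}\frac{M_h}{h\vee n^{-1}},\qquad\mathbb E\,\Xi\le C\sqrt r\,h_0^{1/3}.\tag{14}$$
Take $h_0=1$, and use (6) at the corners of the cube. With probability $1-C/\sqrt r$, we obtain $|x_\ell|\le r/2$ and the first line of (13), up to time $d\wedge\zeta$.

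For the lower bounds, consider the functionals
$$\Lambda x=a\,x(s)+b\,\frac{x(s')-x(s)}{|s-s'|},\qquad a^2+b^2=1,\quad|s-s'|\ge1/n .$$
Definition 4.1 gives $|\Lambda\psi|\ge c$. It suffices to prove $|\Lambda x_\ell|\ge2/r$ for all $\Lambda$ and $\ell\le d\wedge\zeta$. This implies both $\zeta>d$ and the second line of (13).

Take $h_0\asymp r^{-6}$. By (14), with probability $1-C/\sqrt r$, replacing $\Lambda$ by $\Lambda I_{h_0}$ changes every value by at most $1/r$. Each $\Lambda I_{h_0}$ is a vector $\xi$ supported on at most $2^{p+1}$ vertices, with $|\xi|_1\le C/h_0$ and $|\xi^\top X_0|\ge c/2$. These vectors have an $r^{-2}$-net in $\ell^1$ of size $r^{C}$. It remains to show that $|\xi^\top X_\ell|\ge4/r$ on this net.

Let $\chi(v)=(|v|^2+16r^{-2})^{-\theta}$, with $\theta$ a large constant. Apply Lemma C.1 with $\varrho=16r^{-2}$. For the MLP, and for attention with $A=I$, it gives
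$$\mathbb E\chi(v')\le e^{C_\theta/n}\chi(v)+o(1/n).$$
The function $\chi$ has bounded first and second derivatives. By (3) and (4), restoring the attention term $R$ adds at most $C_{r,\theta}/(\tau_0^2n)$. The supermartingale maximal inequality now gives
$$\mathbb P\Big(\min_{\ell\le d\wedge\zeta}|\xi^\top X_\ell|<4/r\Big)\le C_\theta r^{-2\theta}\big(1+C_{r,\theta}\,t/\tau_0^2\big).$$
Choose $\theta$ large enough to beat the size of the net. Then choose $r$ large, and finally $c_0\le r^{-4}$ small. ∎

### D.2 The Source Has a Heavy Tail

From now on $r$ is fixed, and constants may depend on $r$ and $\tau_0$. Let $\Pi_h$ project off the vectors $(w(s_\alpha))_\alpha$ with $w$ in the range of $I_h$. Its corank is at most $(1+1/h)^p$. For any function $Y$ sampled at the $s_\alpha$,
$$\|\Pi_hY\|^2\le\operatorname{avg}_\alpha|Y(s_\alpha)-I_hY(s_\alpha)|^2.\tag{15}$$
Write $\bar u_\ell=\operatorname{avg}_\alpha u_\ell(s_\alpha,h)$.

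**Lemma D.3.** *Let $C\le N\le c\min(m,n)$ and $h\asymp N^{-1/p}$. Suppose that $\ell<\zeta$, that (13) holds, and that $\bar u_\ell\le h^3n^{\delta/16}$. Then $V_\ell$ is $(N,\phi n^{\delta/4},\phi)$-rich, with $\phi=cN^{-3/p}$.*

*Proof.* We first bound the tail of $K=K(V_\ell)$ through its power series, a method used for kernel spectra in [17]. Let $\rho_{\alpha\beta}$ be the token correlations. Then
$$\frac{K^{\alpha\beta}}{|x^\alpha||x^\beta|}=\frac2\pi\Big(\sqrt{1-\rho_{\alpha\beta}^2}+\rho_{\alpha\beta}\arcsin\rho_{\alpha\beta}\Big)=\sum_{j\ge0}k_j\rho_{\alpha\beta}^{2j},\qquad k_j\asymp(1+j)^{-5/2}.$$
The coefficients can be read from the second derivative $\frac2\pi(1-\rho^2)^{-1/2}$.

Let $K_+$ be the part with $j\ge j_0$, where $j_0\le n^2$. By the Schur product theorem, $K\succeq K_+\succeq0$. We have $\langle K_+\rangle\ge cj_0^{-3/2}$, and (13) gives
$$|K_+^{\alpha\beta}|\le Cj_0^{-3/2}e^{-cj_0|s_\alpha-s_\beta|^2}.$$
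For $Q$ of corank at most $N$, the pair count in Definition 4.1 then yields
$$\langle QK\rangle\ge\langle K_+\rangle-\sqrt N\,\frac{\|K_+\|_F}m\ge j_0^{-3/2}\Big(c-C\sqrt{N(j_0^{-p/2}+1/m)}\Big).$$
Taking $j_0$ to be a large multiple of $N^{2/p}$ proves $\mathcal E_N(K)\ge cN^{-3/p}$.

Next we truncate. Let $Q'$ project onto the intersection of the ranges of $Q$ and $\Pi_h$, and put $Y=\|Q'|g|\|^2$. Then $Y\le\|Q|g|\|^2$. The corank of $Q'$ is $O(N)$, so $\mathbb EY\ge ch^3$. By (12) and (15),
$$\mathbb EY^2\le6\bar u_\ell^2+2\operatorname{avg}_{\alpha,\beta}\mathbb E\big[\omega_\alpha^2\omega_\beta^2;\ |g(s_\alpha)|\le\omega_\alpha,\ |g(s_\beta)|\le\omega_\beta\big].$$
By Gaussian tails and $h\ge1/n$, values of $\omega_\alpha$ or $\omega_\beta$ above $h\log n$ contribute $O(h^6)$. Gaussian density bounds and (13) give
$$\mathbb P\big(|g(s_\alpha)|,|g(s_\beta)|\le h\log n\big)\le\frac{Ch^2\log^2n}{|s_\alpha-s_\beta|\vee h}.$$
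The average of $(|s_\alpha-s_\beta|\vee h)^{-1}$ is $O(\log n)$. Thus $\mathbb EY^2\le6\bar u_\ell^2+Ch^6\log^7n$. The claim follows from $\mathbb E\min(Y,H)\ge\mathbb EY-\mathbb EY^2/H$. ∎

### D.3 Proof of Theorem 4.2

Write $z_k=k^{-1-3/p}\min(t,1/k)$. Apply Proposition D.2 with $\varepsilon/4$.

**Upper Bound.** For $C\le k\le n$, choose $h\asymp k^{-1/p}$ so that $\ker\Pi_h$ and the columns of $X_0$ together span at most $k$ dimensions. Let $\Pi$ project off this span.

Apply Lemma A.3 with $\Psi=\mathcal E_k$. By Lemma 3.1, the linear part of attention contracts the mean by the factor $1-\gamma^2k/n$. The linear part of the MLP does not increase it. By (11), (12), (15) and Lemma D.1, each additive term has mean at most $Ch^3/n$ before $\zeta$.

Since $\Pi X_0=0$ and $\mathcal E_{2k}(V_d)\le\mathcal E_k(\Pi V_d\Pi)$, summing the geometric series gives
$$\mathbb E[\mathcal E_j(V_d);\zeta>d]\le Cjz_j,\qquad\mathbb E[\mu_j(V_d);\zeta>d]\le Cz_j,\qquad j\ge C.\tag{16}$$
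Markov's inequality proves the upper bound.

**Lower Bound.** Let $C\le\theta\le\min(cm,n^{1-\delta/2})$. Apply Proposition C.2 with its $\varepsilon$ equal to $1/30$, one group of $\min(d,\lceil n/\theta\rceil)$ blocks, $\phi=c\theta^{-3/p}$ and $H=\phi n^{\delta/4}$. The condition on $H$ holds because $n^2t_1/\theta\ge n^{\delta/2}$.

For $h\asymp\theta^{-1/p}$, Lemma D.1 with $q>16/\delta$ gives $\max_\ell\bar u_\ell\le h^3n^{\delta/16}$ with probability $1-o(1)$. By Lemma D.3 and (9), the event of Proposition D.2 implies $\mathcal G$, except with probability $C/\theta+o(1)$.

Take $z=c_1z_\theta$ with $c_1$ a small constant. The right side of Proposition C.2 is then at most $4e^{-3\theta}$. So $F_z(V_d)\ge\theta$ on $\mathcal G$, except with probability $4e^{-2\theta}$.

Now put $\theta=L_1k$ and $M=L_2\theta$, for large integers $L_1,L_2$. Then
$$\theta\le F_z(V_d)\le\sum_{j\le k}\log\Big(1+\frac{\mu_j}z\Big)+\frac{M\mu_k}z+\frac{\mathcal E_M(V_d)}z .$$
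We bound the first and third terms in mean on $\{\zeta>d\}$. In the first, use $\mu_j\le r^2$ for $j<C$, and (16) with Jensen's inequality otherwise. Since $k\ge\log(2+1/t)$, this gives
$$C\log(2+\theta/t)+\sum_{j\le k}\log\big(1+C(\theta/j)^5\big)\le Ck\log(2L_1).$$
By (16), the third term has mean at most $C\theta L_2^{-3/p}$.

For large $L_1,L_2$, both terms are at most $\theta/3$, except with probability $\varepsilon/4$. Then $\mu_k\ge z/(3L_2)\ge cz_k$. Enlarging $C$ makes the total failure probability at most $\varepsilon$. ∎

## Appendix E. The Exact Constant

### E.1 The Linear Part

**Lemma E.1.** *Fix $\varepsilon\in(0,1)$. For $C_\varepsilon\le a\le n/C_\varepsilon$, any $Y$, and either matrix $T$ in (1),*
$$\mathbb EF_z(YTT^\top Y^\top)\le F_{z\exp(\nu_*a/n)}(YY^\top)+(1+\varepsilon)\frac{\nu_*a^2}{2n}.$$

*Proof.* The law of $T$ is invariant under conjugation by signed permutations. So the expected $j$-th exterior power of $TT^\top$ is a scalar $w_j$, equal to the expected Gram determinant of the first $j$ rows of $T$. Let $e_j$ be the elementary symmetric polynomials in the $\mu_i(YY^\top)$. By Jensen's inequality, the left side is at most $\log\sum_jw_je_jz^{-j}$.

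Expand the wedge product of these rows according to which rows contribute their Gaussian part. The terms are orthogonal in $L^2$. Use falling factorials $(x)_b$, and let $b\sim\mathrm{Bin}(j,\gamma^2)$. Then
$$w_j=\mathbb E\frac{(n-j+b)_b}{n^b}\quad\text{(attention)},\qquad w_j\le\mathbb E\frac{(n)_b(n-j+b)_b}{n^{2b}}\quad\text{(MLP)}.$$

The second expression is at most $\mathbb Ee^{-b(j-1)/n}$. The first is at most $\mathbb Ee^{-B/n}$, where $B$ counts the pairs in $\{1,\dots,j\}$ that meet a random subset of density $\gamma^2$. These pairs contain $j-1$ disjoint matchings of size $\lfloor j/2\rfloor$. As in Hoeffding's treatment of U-statistics, Hölder's inequality bounds $\mathbb Ee^{-B/n}$ by $\mathbb Ee^{-(j-1)b'/n}$, where $b'\sim\mathrm{Bin}(\lfloor j/2\rfloor,1-\lambda^4)$.

In both cases, with $x=j-1\ge0$,
$$\log w_j\le-\frac{\nu_*}2x(1-e^{-x/n})\le\frac{\nu_*}n\Big((1+\varepsilon)\frac{a^2}2-aj\Big).$$
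For the last inequality, complete the square when $x\le\varepsilon n/4$, and use $a\le\varepsilon n/16$ otherwise. The final bound also holds for $j=0$. Summing over $j$ proves the lemma. ∎

### E.2 Proof of Theorem 4.3

Put $\zeta=\zeta_2$ and $\Phi=\frac2\pi(\arccos\rho-\sqrt{1-\rho^2})$.

**The Source.** By (6) and polarization, each entry of $V_{\ell\wedge\zeta}$ stays within $O(\sqrt t)$ of the corresponding entry of $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. This holds in every $L^q$, with the maximum over $\ell$ inside the norm. Since $m\le t^{-C}$, a union bound gives $\mathbb P(\zeta>d)\to1$.

Let $q_0=\frac2\pi\sqrt{1-\rho^2}$ and $q_1=\frac2\pi\arcsin\rho$, so that $\Phi=1-q_0-q_1$. Taylor expansion of the formula for $K$ in Lemma D.3 gives, before $\zeta$,
$$K(V)^{\alpha\beta}=q_1V^{\alpha\beta}+\tfrac12q_0(V^{\alpha\alpha}+V^{\beta\beta})+\Phi1_{\alpha=\beta}+E^{\alpha\beta}.$$
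In $L^2$, the error is $O(t)$ off the diagonal and $O(\sqrt t)$ on it. If $Q$ has corank $O(k)$, then
$$|\langle QE\rangle|\le|\langle E\rangle|+C\sqrt k\,\|E\|_F/m=O\big(\sqrt t+\sqrt k\,t+\sqrt{kt/m}\big).$$
Therefore, uniformly over such $Q$ and over $\ell\le d$ before $\zeta$,
$$\langle QK(V_\ell)\rangle=\Phi+q_1\|QX_\ell\|^2+q_0\|Q\mathbf 1\|^2+o(1)\quad\text{in }L^1.\tag{17}$$

Fix $x>0$, and put $z=x/k^2$ and $N=\sqrt{2\gamma^2\kappa\Phi/(\nu z)}\asymp k$. We show that $F_z(V_d)/N\to2$ in probability.

**Lower Bound.** Apply Proposition C.2 with $\phi=\Phi-\varepsilon$, a large constant $H$, and
$$\theta^2=\frac{(1-10\varepsilon)\gamma^2\kappa\phi}{2\nu z},\qquad\theta_i=\frac{i\theta}L,\qquad t_i=\frac{(1+o(1))L}{\nu\theta i^2}.$$
These choices are admissible because $1/t\ll k\ll n$. By (9), (17) and $\mathbb E\|g\|^4\le C$, we have $\mathbb P(\mathcal G)\to1$. The main term of the bound equals
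$$\exp\Big(\theta\Big[\frac\varepsilon\nu+\frac2L\log\frac{L!}{L^L}+o(1)\Big]\Big).$$
As $\varepsilon\to0$ and $L\to\infty$, the bracket tends to $-2$ and $\theta/N\to1/2$. Markov's inequality gives $F_z(V_d)\ge(2-o(1))N$ in probability.

**Upper Bound.** For integers $\ell\ge d/2$, Theorem 3.2 gives $\mathbb E[\mu_i(V_\ell);\zeta>\ell]\le C(1+ie^{-cit})/i^2$. By Jensen's inequality, for all $j$ and $z'$,
$$\mathbb E\Big[\sum_{i\le j}\log\Big(1+\frac{\mu_i(V_\ell)}{z'}\Big);\zeta>\ell\Big]\le\sum_{i\le j}\log\Big(1+\frac C{i^2z'}\Big)+Ct^{-1}\log^2t^{-1}.\tag{18}$$
The last term is $o(k)$.

Fix a large $S$, and let $\ell_0=d-\lceil Sn/k\rceil$. Choose $j$ with $1/t\ll j\ll k$. Let $\Pi$ project off $\mathbf 1$ and the top $j$ eigenvectors of $V_{\ell_0}$. Theorem 3.2 and Lemma A.3, with $\Psi=\mathcal E_0$, give
$$\mathbb E[\|\Pi X_\ell\|^2;\zeta>\ell]=o(1),\qquad\ell_0\le\ell\le d .$$
By (5) and (17), the additive terms of Lemma A.3 therefore total at most $(\gamma^2\kappa\Phi+o(1))/n$ per block, in mean.

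Define $z^{(\ell)}=z(1+\nu N(d-\ell)/(2n))^2$, and define $a_\ell\asymp k$ by $z^{(\ell)}=z^{(\ell+1)}e^{\nu a_\ell/n}$. Let $f_\ell=\mathbb E[F_{z^{(\ell)}}(\Pi V_\ell\Pi);\zeta>\ell]$. Lemmas A.3 and E.1 give
$$f_{\ell+1}\le f_\ell+\frac{1+o(1)}n\Big(\frac{\nu a_\ell^2}2+\frac{\gamma^2\kappa\Phi}{z^{(\ell+1)}}\Big).$$
The increments sum to at most
$$(1+o(1))\int_0^\infty\frac{\nu N^2\,ds}{(1+\nu Ns/2)^2}=(2+o(1))N .$$
By (18), $f_{\ell_0}\le Ck/S+o(k)$. By interlacing and (18), removing $\Pi$ costs $o(k)$. Letting $S\to\infty$ gives $\mathbb E[F_z(V_d);\zeta>d]\le(2+o(1))N$. Since $F_z\ge0$, this and the lower bound prove $F_z(V_d)/N\to2$ in probability.

**Inversion.** Put $c_*=8\kappa\Phi/(\pi^2(4-\gamma^2))$, which is the constant in the theorem. Let $G_n(y)=k^{-1}\#\{i:k^2\mu_i(V_d)>y\}$. We have shown that, for every $x>0$, in probability,
$$\int_0^\infty\frac{G_n(y)}{x+y}\,dy=\frac{F_{x/k^2}(V_d)}k\longrightarrow\pi\sqrt{c_*/x}=\int_0^\infty\frac{\sqrt{c_*/y}}{x+y}\,dy .$$
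Every subsequence has a further subsequence along which this holds almost surely for all rational $x>0$. The continuity theorem for Stieltjes transforms then gives $G_n(y)\,dy\to\sqrt{c_*/y}\,dy$ vaguely. Since $G_n$ is monotone, $G_n(y)\to\sqrt{c_*/y}$ for every $y>0$. The limit crosses $1$ at $y=c_*$, so $k^2\mu_k(V_d)\to c_*$. ∎
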